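# A Nearly Optimal Order of Convergence for a Gradient-Only Adaptive Trust-Region Method under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esmaeili and Kimiaei proposed a quasi-Newton trust-region method with a nonmonotone adaptive radius and stated that it converges globally and quadratically. We show that no deterministic quasi-Newton formula delivers their local statement in dimension two or more, and we prove a nearly sharp replacement under weaker assumptions on the objective. We keep their acceptance test and radius rule, but build the model by weighted least squares on a subspace of dimension at most $m$. If the objective is bounded below and has a Lipschitz gradient, the gradients tend to zero. Suppose further that some accumulation point is a local minimizer, not necessarily isolated, near which the Hessian is Lipschitz and an error bound holds. If the Hessian there has rank $p\le m$, the iterates converge Q-superlinearly with R-order at least $\tau_p$, where $\tau_p^{\,p}(\tau_p-1)=1$, using $k+O(\log k)$ evaluations for $k$ iterations. With at most $p+1$ evaluations in each late iteration, the rate is Q-quadratic. Conversely, for $p\ge2$, no deterministic method using function values and gradients can guarantee an order above $\tau_{p-1}$ per evaluation. The optimal order is therefore $1+(\log p-\log\log p+o(1))/p$.

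**Keywords:** unconstrained optimization, adaptive trust-region radius, secant update, local error bound, order of convergence, lower bound.

**AMS Subject Classification:** 90C30; 90C53; 65K05.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbf R^n} f(x), \tag{1.1}$$

where $f$ is smooth and possibly nonconvex. Write $g=\nabla f$, $G=\nabla^2f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. At an iterate $x_k$, a trust-region method selects a symmetric matrix $B_k$ and obtains a trial step $d_k$ from

$$\text{maximize }\ \mathrm{pred}_k(d)=-g_k^Td-\tfrac12d^TB_kd\quad\text{subject to }\|d\|\le\Delta_k. \tag{1.2}$$

Acceptance of the step and the next radius depend on the ratio

$$r_k=\frac{f_k-f(x_k+d_k)}{\mathrm{pred}_k(d_k)}. \tag{1.3}$$

Radii computed from the current gradient were used by Zhang, Zhang and Liao [25] and by Shi and Guo [19]. Esmaeili and Kimiaei [6] let the radius depend on several recent gradient norms and take $B_k$ from a quasi-Newton formula. Their Theorem 1 states that $\|g_k\|\to0$ when $f$ is $C^2$, certain level sets are bounded and $\sup_k\|B_k\|<\infty$. Their Theorem 2 states that late trial steps are accepted and that the rate is quadratic. It assumes in addition that $x_k$ converges to a minimizer $x_*$, that the Hessian satisfies a Lipschitz-type bound, and that near $x_*$

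$$c_1\|x-x_*\|\le\|g(x)\|,\qquad c_1\ge1/\gamma_2, \tag{1.4}$$

where $\gamma_2$ is a parameter of the method. This second theorem has three weaknesses.

- Its proof uses $\|g_k+G(x_k)d_k\|=O(\|x_k-x_*\|^2)$, although no hypothesis relates $B_k$ to the Hessian.
- Condition (1.4) excludes nonisolated minimizers and ties a constant of the problem to a parameter of the algorithm.
- Convergence of the iterates and boundedness of the matrices are assumed.

We therefore ask what rate such a method can achieve when only $f$ and $g$ are available.

Rieussec and Bastin [17, 18] give a general theory of radius rules, in which superlinear convergence rests on a positive definite Hessian and a consistency assumption on the models. For nonisolated minimizers, (1.4) is replaced by a local error bound, which for $C^2$ functions is equivalent to the Polyak–Łojasiewicz inequality [15]. With exact Hessians, cubic regularization then converges quadratically [24], and trust regions with truncated conjugate gradients converge superlinearly [16]. Without Hessians, Wang, Fadili and Ochs [21] obtain the bound $(C/\sqrt k)^{k/2}$ for a regularized SR1 method. That bound does not give an order above one.

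At nondegenerate minimizers, BFGS can have Q-order one even with exact line searches [10], while a variant with specially chosen curvature pairs converges doubly exponentially on strongly convex functions [26]. The highest order per gradient that we know of is that of Wolfe's secant method [23]. For $j\ge1$ and $\nu>0$, let $\tau_j(\nu)$ be the root $t>1$ of

$$t^j(t-1)=\nu, \tag{1.5}$$

and put $\tau_j=\tau_j(1)$. These numbers decrease with $j$. Wolfe's method has R-order $\tau_n$ if its steps stay uniformly linearly independent [13, Section 11.3]. Stabilized and symmetric variants appear in [5, 8, 14]. Here the R-order of errors $e_k\to0$ is $\liminf_k(-\log e_k)^{1/k}$.

This paper has two main results.

- Theorem 2 attains the order $\tau_p(\nu)$ with the radius rule of [6]. Here $p$ is the **rank** of the Hessian at a minimizer satisfying an error bound, $\nu\le1$ is a known Hölder exponent of the Hessian, and the memory must be at least $p$. The ambient dimension does not enter the order. Independence of the steps is neither assumed nor enforced.
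- Theorem 3 shows that, for $p\ge2$, no deterministic first-order method can guarantee more than $\tau_{p-1}(\nu)$ per evaluation. On $C^\infty$ functions none can guarantee more than $\tau_{p-1}(2)$.

The value $\tau_n$ for $p=n$ is classical. To our knowledge, the dependence on the rank and the two limits in Theorem 3 are new.

Section 2 presents the algorithm and Section 3 proves its convergence properties. Section 4 establishes the limits on the order, and Section 5 concludes.

## 2 The Algorithm: Motivation and Structure

Fix $0<\mu_1\le\mu_2\le\mu_3<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Iteration $k$ starts with a radius $\Delta_k^0$ and multiplies it by $\gamma_1$ until $r_k\ge\mu_1$. Let $\Delta_k$ be the radius at which the step is accepted. The rule of [6] is

$$\Delta_{k+1}^0=\begin{cases}\max\{\gamma_2\hat R_k,\Delta_k\},&\mu_1\le r_k<\mu_2,\\ \hat R_k,&\mu_2\le r_k<\mu_3,\\ \max\{\gamma_3\hat R_k,\Delta_k\},&r_k\ge\mu_3,\end{cases} \tag{2.1}$$

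where $\hat R_k\ge\|g_k\|$ is a convex combination of $\|g_k\|$ and the largest of some recent gradient norms. We use only two consequences:

$$\Delta_{k+1}^0\ge\gamma_2\min\{\|g_k\|,\|g_{k+1}\|\},\qquad \Delta_{k+1}^0\ge\Delta_k\ \text{ if } r_k\ge\mu_3. \tag{2.2}$$

Both remain true if $\hat R_{k+1}$ is used in (2.1), as the listing in [6] also suggests.

Our model has three ingredients.

**A subspace.** Steps are taken in a subspace $V$, with orthonormal basis matrix $Z$, as long as $V$ carries a fixed share of the gradient. This follows the lingering strategy of Gill and Leonard [7]; see also [22]. Near a minimizer the gradients are almost orthogonal to the kernel of the Hessian, and this will limit $\dim V$ to the rank.

**A weighted secant update.** We store a symmetric estimate $A$ of the Hessian on $V$ and a positive definite matrix $J$ that records its accuracy in each direction. After an accepted step $d_k=Zs$, put

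$$y=Z^T(g_{k+1}-g_k),\qquad \omega=\|g_k\|^\nu\|s\|,$$

and define

$$J^+=J+\frac{ss^T}{\omega^2},\qquad A^+=\arg\min_{X=X^T}\Big\{\|(X-A)J^{1/2}\|_F^2+\frac{\|Xs-y\|^2}{\omega^2}\Big\}. \tag{2.3}$$

The correction $E=A^+-A$ solves the small Lyapunov equation

$$EJ^++J^+E=\omega^{-2}\big[(y-As)s^T+s(y-As)^T\big].$$

Updates based on sequential estimation go back to Thomas [20], and distance-weighted least-squares secant models were used in [3].

**Checkpoints.** Fix an infinite set of integers $\mathcal K=\{1=K_0<K_1<\cdots\}$ with $K_{i+1}\le2K_i$. The main choice is the powers of two. Put

$$t_k=\min\{1,\|g_k\|\},\qquad \epsilon_k=t_k^{\nu/4}.$$

For $k\in\mathcal K$, let $D_k$ be the symmetric part of the matrix with columns

$$Z^T\big(g(x_k+t_kz)-g_k\big)/t_k, \tag{2.4}$$

where $z$ runs through the columns of $Z$.

**Algorithm 1.**

**Input:** $x_0$, $\Delta_0^0>0$, the constants above, a memory $m\ge1$, an exponent $\nu\in(0,1]$ and the set $\mathcal K$.

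Start with $V=\{0\}$ and $M=1$. A *reset* replaces $V$ by $\operatorname{span}\{g_k\}$. After any enlargement or reset of $V$, choose an orthonormal basis $Z$ and set $A=J=I$. For $k=0,1,\dots$, stop if $g_k=0$, and otherwise perform the following steps.

1. **Subspace.** If $\|Z^Tg_k\|<\frac12\|g_k\|$, enlarge $V$ to $V+\operatorname{span}\{g_k\}$ when $\dim V<m$, and reset when $\dim V=m$.
2. **Checkpoint.** If $k\in\mathcal K$, compute $D_k$ and set $M\leftarrow\max\{M,2\|D_k\|\}$. Then set $A=D_k$ and $J=\|g_k\|^{-2\nu}I$ if $\lambda_{\min}(D_k)\ge\epsilon_k$, and reset if not.
3. **Step.** Form $B_k$ by projecting the eigenvalues of $A$ onto $[\epsilon_k,M]$. Maximize $\mathrm{pred}_k=-g_k^TZs-\frac12s^TB_ks$ over $\|s\|\le\Delta$ for $\Delta=\Delta_k^0,\gamma_1\Delta_k^0,\dots$, until $d_k=Zs$ gives $r_k\ge\mu_1$. Set $x_{k+1}=x_k+d_k$.
4. **Update.** Apply (2.1), and replace $(A,J)$ by $(A^+,J^+)$ from (2.3).

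The storage is $O(mn)$. Outside checkpoints, each iteration evaluates one gradient. We write $A_k,J_k$ for the matrices in force at Step 3, and $s_k,y_k,\omega_k,A_k^+,J_k^+$ for the quantities in Step 4.

## 3 Theoretical Analysis

We first prove global convergence and then determine the rate. Throughout, $c$ and $C$ denote positive constants independent of the iteration index, and $a\asymp b$ means $cb\le a\le Cb$.

**(A1)** The function $f$ is continuously differentiable and bounded below. Its gradient is $L$-Lipschitz on the set of points within distance one of $\{x:f(x)\le f_0\}$.

*Remark 1.* A $C^2$ function with a bounded level set satisfies (A1). By (2.4), (A1) gives $\|D_k\|\le\sqrt m\,L$. Hence $\|B_k\|\le\bar M:=\max\{1,2\sqrt m\,L\}$, and no assumption on the matrices is needed.

**Lemma 1.** *Under (A1), Step 3 terminates at every iteration. In an infinite run,*

$$f_k-f_{k+2}\ge c\|g_k\|^2,\qquad\|d_k\|\le\|g_k\|/\epsilon_k. \tag{3.1}$$

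*Proof.* Every trial step satisfies

$$(B_k+\lambda I)s=-Z^Tg_k\quad\text{for some }\lambda\ge0, \tag{3.2}$$

which gives the second inequality.

At Step 3 we have $\|Z^Tg_k\|\ge\frac12\|g_k\|$. Comparison with the Cauchy point [12, Chapter 4] therefore gives

$$\mathrm{pred}_k\ge\tfrac14\|g_k\|\min\{\Delta,\|g_k\|/(2\bar M)\}.$$

For $\Delta\le1$, the actual reduction is at least $\mathrm{pred}_k-\frac L2\Delta^2$, because $B_k\succeq0$. A step of length one along $-g_k$ shows that $\|g_k\|\le f_0-\inf f+L/2$. Consequently every trial with $\Delta\le c\|g_k\|$ is accepted, if $c$ is small enough. Thus Step 3 terminates and

$$f_k-f_{k+1}\ge c\|g_k\|\min\{\Delta_k^0,\|g_k\|\}. \tag{3.3}$$

If $\|g_{k+1}\|\ge\frac12\|g_k\|$, apply (3.3) at iteration $k+1$ and use (2.2). Otherwise $\Delta_k^0\ge\|d_k\|\ge\|g_k\|/(2L)$, and we apply (3.3) at iteration $k$. Either way the first inequality in (3.1) follows. □

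The local analysis uses two assumptions on a point $x_*$.

**(A2)** The point $x_*$ minimizes $f$ over a closed ball $\mathcal B$ centered at $x_*$. On a neighborhood of $\mathcal B$, the function $f$ is $C^2$ and $G$ is $\nu$-Hölder continuous.

**(A3)** With $S=\{x\in\mathcal B:f(x)=f(x_*)\}$, there is $c_1>0$ such that $c_1\operatorname{dist}(x,S)\le\|g(x)\|$ for all $x$ near $x_*$.

Put $f_*=f(x_*)$, $G_*=G(x_*)$ and $p=\operatorname{rank}G_*$. The setting of [6, Theorem 2] corresponds to $\nu=1$, $p=n$ and $c_1\ge1/\gamma_2$.

The next theorem uses the standard trapping argument, as in [2].

**Theorem 1.** *Under (A1), Algorithm 1 either stops at a stationary point or satisfies $\sum_k\|g_k\|^2<\infty$. If an infinite run has an accumulation point $x_*$ satisfying (A2) and (A3), then $x_k\to x_*$. Moreover, for all large $j\le k$,*

$$\|g_k\|\le Ce^{-c(k-j)}\|g_j\|,\qquad\|x_k-x_*\|\le C\|g_k\|^{3/4}. \tag{3.4}$$

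*Proof.* Summing (3.1) proves the first statement.

Let $U$ be a small ball around $x_*$ on which $\|g\|\le1$. For $x\in U$, a nearest point $\bar x\in S$ is interior to $\mathcal B$, so $g(\bar x)=0$. By (A3),

$$f(x)-f_*\le C\|x-\bar x\|^2\le C\|g(x)\|^2.$$

For a fixed small $t>0$, we also have $f_*\le f(x-tg(x))\le f(x)-\frac t2\|g(x)\|^2$.

Since $f_k\downarrow f_*$, the numbers $\delta_k=(f_k-f_*)^{1/2}$ decrease to zero. Whenever $x_k\in U$, the preceding bounds and Lemma 1 give

$$\delta_k\asymp\|g_k\|,\qquad\delta_{k+2}\le\vartheta\delta_k,\qquad\|d_k\|\le C\delta_k^{3/4},$$

with a fixed $\vartheta<1$. If $x_j,\dots,x_k\in U$, it follows that $\sum_{i=j}^k\|d_i\|\le C\delta_j^{3/4}$.

Choose $j$ so that $\|x_j-x_*\|+C\delta_j^{3/4}$ is smaller than the radius of $U$. By induction, all later iterates stay in $U$. The sequence has finite length, so it converges to $x_*$, and the same estimates give (3.4). □

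We next show that the algorithm finds a suitable subspace without knowing $p$.

**Lemma 2.** *Suppose that (A1) holds, that an infinite run converges to a point $x_*$ satisfying (A2) and (A3), and that $m\ge p$. Then only finitely many enlargements and resets occur. For the final basis $Z$, the matrix $A_*=Z^TG_*Z$ is positive definite. In particular, $q:=\dim V\le p$.*

*Proof.* Let $P$ be the orthogonal projector onto $\ker G_*$, and let $\bar x_k\in S$ be nearest to $x_k$. Since $g_k=G_*(x_k-\bar x_k)+o(\|x_k-\bar x_k\|)$, assumption (A3) implies

$$\|Pg_k\|/\|g_k\|\to0. \tag{3.5}$$

At checkpoints, (A2) and (3.4) give

$$\|D_k-Z^TG_*Z\|\le C(\|x_k-x_*\|+t_k)^\nu=o(\epsilon_k), \tag{3.6}$$

where $Z$ is the basis used in (2.4).

Consider a reset at a late iteration. Let $v_1,\dots,v_l$, with $l\le m+1$, be the normalized gradient at that reset followed by those that subsequently trigger Step 1, up to the next reset if there is one. Each $v_i$ has distance at least $\sqrt3/2$ from the span of its predecessors. Their Gram matrix therefore has determinant at least $(3/4)^m$ and norm at most $m+1$. Its smallest eigenvalue is bounded below by a constant depending only on $m$.

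By (3.5), if the reset is late enough, every unit vector $v$ in their span satisfies $\|Pv\|\le\frac12$. Hence

$$v^TG_*v\ge\tfrac34\lambda_+,$$

where $\lambda_+$ is the smallest positive eigenvalue of $G_*$. This forces $l\le p\le m$, so the next reset cannot come from Step 1. By (3.6) and $\epsilon_k\to0$, it cannot come from Step 2 either.

Thus there are finitely many resets, and hence finitely many enlargements. At every late checkpoint $\lambda_{\min}(D_k)\ge\epsilon_k$. So (3.6) gives $\lambda_{\min}(A_*)\ge\epsilon_k-o(\epsilon_k)>0$. □

The following lemma says that a large prediction error forces a large increase of $\det J$. Determinant estimates of this kind are familiar in online regression [1].

**Lemma 3.** *In (2.3), let $A_*$ be any symmetric matrix, and put*

$$N=\|(A-A_*)J^{1/2}\|_F^2,\quad N^+=\|(A^+-A_*)(J^+)^{1/2}\|_F^2,\quad \zeta=\|y-A_*s\|/\omega.$$

*Then*

$$N^+\le N+\zeta^2,\qquad\|y-As\|^2\le(N+\zeta^2)\,\omega^2\,\frac{\det J^+}{\det J}.$$

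*Proof.* Let $\Phi$ be the quadratic objective in (2.3). Expansion about its minimizer gives, for symmetric $X$,

$$\Phi(X)=\Phi(A^+)+\|(X-A^+)(J^+)^{1/2}\|_F^2.$$

Take $X=A_*$. Since $\Phi(A_*)=N+\zeta^2$ and $\Phi\ge0$, the first inequality follows. For the second, note that

$$\|y-As\|\le\zeta\omega+\sqrt N\,\|J^{-1/2}s\|.$$

Now apply the Cauchy–Schwarz inequality and the identity $\omega^2+s^TJ^{-1}s=\omega^2\det J^+/\det J$. □

**Theorem 2.** *Suppose that (A1) holds and that an infinite run of Algorithm 1 has an accumulation point $x_*$ satisfying (A2) and (A3). Let $m\ge p=\operatorname{rank}G_*$. Then:*

*(a) For all large $k$, the first trial step is accepted and lies in the interior of the trust region.*

*(b) The iterates converge Q-superlinearly to $x_*$, and for all large $k$,*

$$\|x_k-x_*\|\le\exp\big(-c\,\tau_p(\nu)^k\big). \tag{3.7}$$

*(c) For all large $k\in\mathcal K$, we have $\|x_{k+1}-x_*\|\le C\|x_k-x_*\|^{1+\nu}$.*

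*(d) The first $k$ iterations evaluate $f$ or $g$ at no more than $k+p\,|\mathcal K\cap[1,k]|+O(1)$ points.*

*In particular, if $\mathcal K$ consists of the powers of two, (3.7) costs $k+O(\log k)$ evaluations. If $\nu=1$ and $\mathcal K=\{1,2,3,\dots\}$, convergence is Q-quadratic.*

*Proof.* By Theorem 1, $x_k\to x_*$. We consider only indices beyond a late checkpoint, so that $V$ and $Z$ are fixed as in Lemma 2. Then $x_k-x_*\in V$ and $Z^Tg_k=(A_*+o(1))Z^T(x_k-x_*)$. Hence

$$\|x_k-x_*\|\asymp\|g_k\|. \tag{3.8}$$

Together with (A2) and (3.4), this gives

$$\|y_k-A_*s_k\|\le C\|g_k\|^\nu\|s_k\|=C\omega_k. \tag{3.9}$$

*Accuracy of the model.* Put $N_k=\|(A_k-A_*)J_k^{1/2}\|_F^2$. Let $K$ be the last checkpoint not exceeding $k$, so that $K>k/2$. By (3.6) and (3.8),

$$\|A_K-A_*\|\le C\|g_K\|^\nu, \tag{3.10}$$

and therefore $N_K\le C$. Lemma 3 and (3.9) now give $N_k\le Ck$. From (2.3) and (3.4),

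$$\|g_K\|^{-2\nu}I\preceq J_k\preceq J_k^+\preceq Ck\,\|g_k\|^{-2\nu}I. \tag{3.11}$$

Thus $\|A_k-A_*\|\le C\sqrt k\,\|g_K\|^\nu$, which tends to zero by (3.4). Since $\epsilon_k\to0$, $M\ge2\|D_K\|$ and $D_K\to A_*\succ0$, we have $B_k=A_k$ for large $k$.

*Acceptance of full steps.* By (3.2), every trial step satisfies

$$\|s\|\le C\|g_k\|,\qquad\mathrm{pred}_k\ge\tfrac12s^TA_ks\ge c\|s\|^2.$$

The actual and predicted reductions differ by $o(\|s\|^2)$, uniformly in the radius. So for large $k$ the first trial has $r_k\ge\mu_3$. By (2.2) the radii are eventually nondecreasing, while the steps tend to zero. This proves (a). Statement (d) follows because $q\le p$.

We now have $A_ks_k=-Z^Tg_k$. Since Step 1 is no longer triggered,

$$\|g_{k+1}\|\le2\|Z^Tg_{k+1}\|=2\|y_k-A_ks_k\|. \tag{3.12}$$

By (3.9), the right side is at most $C(\|g_k\|^\nu+\|A_k-A_*\|)\|g_k\|$. With (3.8), this proves Q-superlinear convergence. With (3.10), it proves (c).

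*The order.* Put $a_k=-\log\|g_k\|$. Let $h_{k,1}\ge\dots\ge h_{k,q}$ be the logarithms of the eigenvalues of $J_k^{1/2}$, and define $h_{k,i}^+$ in the same way from $J_k^+$. Combine (3.12) with Lemma 3, the bound $N_k\le Ck$ and the bound $\omega_k\le C\|g_k\|^{1+\nu}$. This gives

$$a_{k+1}\ge(1+\nu)a_k-\sum_{i=1}^q(h_{k,i}^+-h_{k,i})-C\log k. \tag{3.13}$$

By (3.11), and by interlacing of eigenvalues under a rank-one update,

$$h_{k,1}^+\le\nu a_k+C\log k,\qquad h_{k,i+1}^+\le h_{k,i}\quad(1\le i<q). \tag{3.14}$$

Set $\tau=\tau_q(\nu)$ and $\beta_i=\tau^{i-q-1}$ for $1\le i\le q+1$. Then

$$0<\beta_i\le1,\qquad\beta_{i+1}=\tau\beta_i,\qquad\beta_{q+1}=1,\qquad1+\nu\beta_1=\tau.$$

Define the potential

$$W_k=a_k+\sum_{i=1}^q\beta_ih_{k,i}.$$

If $k+1\notin\mathcal K$, then $h_{k+1,i}=h_{k,i}^+$. If $k+1\in\mathcal K$, then $h_{k+1,i}=\nu a_{k+1}\ge h_{k,i}^+-C\log k$, by (3.4) and (3.14). In both cases, (3.13) and (3.14) yield

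$$\begin{aligned}W_{k+1}&\ge(1+\nu)a_k+\sum_{i=1}^qh_{k,i}-\sum_{i=1}^q(1-\beta_i)h_{k,i}^+-C\log k\\&\ge(1+\nu\beta_1)a_k+\sum_{i=1}^q\beta_{i+1}h_{k,i}-C\log k\\&=\tau W_k-C\log k.\end{aligned}$$

Iterating from a large index $j$, we obtain

$$\tau^{j-k}W_k\ge W_j-C\sum_{i\ge j}\tau^{j-i-1}\log i\ge W_j-C\log j\qquad(k\ge j).$$

By (3.4), $a_k\ge ck$ for large $k$. Hence (3.11) gives $a_k\le W_k\le Ca_k$. We can therefore fix $j$ with $W_j-C\log j>0$, and conclude that $a_k\ge c\tau^k$ for large $k$. Since $q\le p$, we have $\tau\ge\tau_p(\nu)$. Now (3.8) gives (3.7). □

*Remark 2.* If $p=n$, one may fix $Z=I$, omit Step 1 and accept $D_k$ at every checkpoint. Lemma 2 is then unnecessary, estimate (3.6) still holds, and the other proofs are unchanged. In that version Step 3 solves the full subproblem (1.2), so the method is that of [6] with a particular choice of $B_k$.

## 4 Limits on the Order of Convergence

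A *deterministic first-order method* chooses points $z_0,z_1,\dots$, where $z_0$ is fixed and $z_{i+1}$ is any function of the values $f(z_j),g(z_j)$, $j\le i$. Its accuracy is measured at these points. A method that stops is taken to repeat its last point.

Optimal orders for solving equations were studied by Brent, Winograd and Wolfe [4] in one variable, and by Jankowska [9] for multivariate secant iterations. We use a resisting oracle in the sense of [11]. For minimization, each perturbation must be a gradient field and must also preserve the function values already revealed. Products of affine functions achieve both.

**Theorem 3.** *Let $2\le p\le n$, $\nu\in(0,1]$ and $\Lambda>0$, and fix a deterministic first-order method on $\mathbf R^n$. In each of the two cases below there is a function*

$$f(x)=\Lambda F(x^{(1)},\dots,x^{(p)}),\qquad\tfrac12I\preceq\nabla^2F\preceq\tfrac32I,$$

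*whose set $S$ of minimizers satisfies*

$$\operatorname{dist}(z_i,S)\ge\exp(-Ct^i)\quad\text{for all }i. \tag{4.1}$$

*(a) The Hessian of $F$ is $\nu$-Hölder continuous and $t=\tau_{p-1}(\nu)$.*

*(b) The function $F$ is $C^\infty$ and $t=\tau_{p-1}(2)$.*

*Proof.* Projection onto the first $p$ coordinates turns the given method into a method for $F$. We may therefore assume $n=p$ and $\Lambda=1$.

*Notation.* Let $\|\phi\|_{C^l}$ be the largest supremum norm of the derivatives of $\phi$ of orders $0,\dots,l$. Fix a smooth function $\chi$, supported in the ball of radius $1/4$ about the origin, with $\chi(0)=1$. Let $\kappa\in(0,1/29]$ be small, and put

$$\kappa_i=\kappa^{(i+1)^2},\qquad I_i=\{j:\ 0\le j\le i,\ \ j\equiv i\text{ or }j\equiv i+1 \pmod p\}.$$

Set $\rho_j=1$ for $j\le0$, and define

$$\rho_{i+1}=\kappa_i\,\rho_i\,\rho_{i-p+1}^{\,\nu}\ \text{ in case (a)},\qquad\rho_{i+1}=\kappa_i\prod_{j\in I_i}\rho_j\ \text{ in case (b)}. \tag{4.2}$$

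In both cases $\rho_{i+1}\le\kappa\rho_i$.

Any $p$ points of $\mathbf R^p$ lie in a hyperplane. So, once $z_i$ is known, we can choose an affine function $\ell_i$ with $\|\nabla\ell_i\|=1$ such that

$$\ell_i(z_j)=0\quad\text{for }\max\{0,i-p+1\}\le j\le i.$$

*The induction.* Start with $u_0=z_0+\nabla\ell_0$ and $F_0(x)=\frac12\|x-u_0\|^2$. We construct smooth functions $F_{i+1}=F_i+\phi_i$, with minimizers $u_{i+1}$, such that

$$\phi_i(z_j)=0,\quad\nabla\phi_i(z_j)=0\quad(j\le i),\qquad\|\phi_i\|_{C^2}\le2^{-i-2}, \tag{4.3}$$

$$|\ell_{i+1}(u_{i+1})|\ge\rho_{i+1},\qquad\|u_{i+1}-u_i\|\le14\rho_{i+1}. \tag{4.4}$$

Here $z_{i+1}$ is the point chosen by the method from the data of $F_i$ at $z_0,\dots,z_i$. Note that $\ell_0(u_0)=\rho_0$. By (4.3), all the Hessians have their spectra in $[\frac12,\frac32]$.

Suppose $F_i$ has been constructed. For $0\le j\le i$, (4.4) gives $\|u_i-u_j\|\le14\kappa\rho_j/(1-\kappa)\le\rho_j/2$. Hence

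$$\|u_i-z_j\|\ge|\ell_j(u_i)|\ge\rho_j/2. \tag{4.5}$$

If $|\ell_{i+1}(u_i)|\ge\rho_{i+1}$, take $\phi_i=0$. Otherwise take $\phi_i=\ell_{i+1}\theta$. We choose $\theta$ so that (4.3) holds and

$$\theta(u_i)=6\rho_{i+1},\qquad\|\nabla\theta(u_i)\|\le1. \tag{4.6}$$

*Choice of $\theta$ in case (a).* With $R=\rho_{i-p+1}$, let

$$\theta(x)=6\rho_{i+1}\,\frac{\ell_i(x)}{\ell_i(u_i)}\,\chi\Big(\frac{x-u_i}{R}\Big).$$

By (4.5), the points $z_j$ with $j\le i-p+1$ lie outside the support. The other points $z_j$ with $j\le i$ are common zeros of $\ell_i$ and $\ell_{i+1}$. This proves the vanishing in (4.3).

In the variable $\xi=(x-u_i)/R$, the two affine functions

$$\frac{\ell_{i+1}}{R}\qquad\text{and}\qquad\frac{\rho_i}{R}\,\frac{\ell_i}{\ell_i(u_i)}$$

have value at $\xi=0$ and slope bounded by one in magnitude. By (4.2), $\phi_i$ equals $6\kappa_iR^{2+\nu}\chi(\xi)$ times their product. Hence its derivatives of order $l\le3$ are bounded by $C\kappa_iR^{2+\nu-l}$, and similarly $\|\nabla\theta\|\le C\kappa_iR^\nu$. Here $C$ depends only on $\chi$. For small $\kappa$, (4.3) and (4.6) follow. In addition,

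$$\|\nabla^2\phi_i(x)-\nabla^2\phi_i(x')\|\le C\kappa_iR^\nu\min\Big\{1,\frac{\|x-x'\|}{R}\Big\}\le C\kappa_i\|x-x'\|^\nu. \tag{4.7}$$

*Choice of $\theta$ in case (b).* Let

$$\theta(x)=6\rho_{i+1}\,\chi(x-u_i)\prod_{j\in I_i}\frac{\ell_j(x)}{\ell_j(u_i)}.$$

For $0\le j\le i$, the set $\{j,\dots,j+p-1\}$ contains one index congruent to $i$ and one congruent to $i+1$ modulo $p$. These indices are distinct and belong to $I_i\cup\{i+1\}$. Thus two affine factors of $\phi_i$ vanish at $z_j$.

Choose integers $l_i\to\infty$ with $2\le l_i\le i+2$, growing so slowly that $\|\chi\|_{C^{l_i}}\le2^i\|\chi\|_{C^2}$. On the support of $\theta$, the function $\ell_{i+1}$ and its gradient are bounded by one. By (4.5), the $j$th quotient and its gradient are bounded there by $2/\rho_j$. There are at most $i+3$ factors, so the Leibniz rule and (4.2) give

$$\max\{\|\phi_i\|_{C^{l_i}},\|\theta\|_{C^{l_i}}\}\le6\kappa_i(i+3)^{i+2}2^{2i+1}\|\chi\|_{C^2}\le2^{-i-2} \tag{4.8}$$

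for all $i$, if $\kappa$ is small. Again (4.3) and (4.6) hold.

*Displacement of the minimizer.* Put $w=\nabla\ell_{i+1}$. By (4.6) and $|\ell_{i+1}(u_i)|<\rho_{i+1}$,

$$\nabla F_{i+1}(u_i)=6\rho_{i+1}w+e,\qquad\|e\|\le\rho_{i+1}.$$

Let $H$ be the average of $\nabla^2F_{i+1}$ over the segment from $u_{i+1}$ to $u_i$. Then $u_i-u_{i+1}=H^{-1}(6\rho_{i+1}w+e)$ and $\frac23I\preceq H^{-1}\preceq2I$. Therefore

$$\|u_i-u_{i+1}\|\le14\rho_{i+1},\qquad w^T(u_i-u_{i+1})\ge4\rho_{i+1}-2\rho_{i+1}=2\rho_{i+1}.$$

The second inequality gives $|\ell_{i+1}(u_{i+1})|\ge\rho_{i+1}$. This proves (4.4) and completes the induction.

*The limit function.* Let $F=F_0+\sum_i\phi_i$. The series converges in $C^2$, and (4.7) or (4.8) gives the required smoothness. By (4.3), the functions $F$ and $F_i$ have the same values and gradients at $z_0,\dots,z_i$. So the method applied to $F$ produces exactly the points $z_i$. The points $u_i$ converge to the minimizer $u_*$ of $F$, and (4.5) gives $\|z_j-u_*\|\ge\rho_j/2$.

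It remains to bound $b_i=-\log\rho_i$. The definition of $t$ gives

$$t^i+\nu t^{i-p+1}=t^{i+1}\ \text{ in case (a)},\qquad\sum_{j\in I_i}t^j\le\frac{t^i+t^{i+1-p}}{1-t^{-p}}=t^{i+1}\ \text{ in case (b)}.$$

Put $\Gamma_i=\max_{0\le j\le i}b_jt^{-j}$. By (4.2),

$$\Gamma_{i+1}\le\Gamma_i+(i+1)^2t^{-i-1}\log(1/\kappa).$$

The increments are summable, so $b_i\le Ct^i$ and (4.1) follows. □

**Corollary 1.** *Let $n\ge2$. Run the algorithm of [6] deterministically, with zero stopping tolerance and with any rule that forms $B_k$ from values of $f$ and $g$ at its iterates and trial points. There is a strongly convex $f$, satisfying all the assumptions that [6] places on the objective, for which the conclusion of [6, Theorem 2] fails. For $n\ge3$, this $f$ can be taken $C^\infty$.*

*Proof.* Apply Theorem 3 with $p=n$, $\nu=1$ and $\Lambda=2/\gamma_2$. Then $f$ and $\|g\|$ have bounded level sets, $G$ is locally Lipschitz, and (1.4) holds.

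If all late trial steps were accepted, we would have $x_k=z_{k+k_0}$ for a fixed $k_0$ and all large $k$. Quadratic convergence would then give errors at most $\exp(-c2^k)$. This contradicts (4.1), since $\tau_{n-1}(1)<2$ for $n\ge2$ and $\tau_{n-1}(2)<2$ for $n\ge3$. □

To compare Theorems 2 and 3, let $\mathcal F_p^\nu$ be the class of functions on $\mathbf R^n$ with the following properties:

- the gradient is Lipschitz and the Hessian is $\nu$-Hölder continuous;
- the set $S$ of global minimizers is nonempty, and the inequality in (A3) holds with this $S$ on all of $\mathbf R^n$;
- the Hessian has rank $p$ on $S$.

Let $\sigma_p(\nu)$ be the supremum, over deterministic first-order methods, of the infimum over $\mathcal F_p^\nu$ of the R-order of $\operatorname{dist}(z_i,S)$. A sequence that does not tend to zero is assigned order zero.

**Corollary 2.** *For $2\le p\le n$ and $0<\nu\le1$,*

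$$\tau_p(\nu)\le\sigma_p(\nu)\le\tau_{p-1}(\nu).$$

*Consequently, for fixed $\nu$ and $p\to\infty$,*

$$\sigma_p(\nu)=1+\frac{\log p-\log\log p+\log\nu+o(1)}{p}.$$

*Proof.* The upper bound is Theorem 3(a).

For the lower bound, use Algorithm 1 with $m\ge p$ and with the powers of two as checkpoints. A finite run ends in $S$, so consider an infinite one. On $\mathcal F_p^\nu$ we have $f-\min f\le C\|g\|^2$ everywhere. By Lemma 1, the gradients and steps decay geometrically, so the iterates converge to some $x_*\in S$, and Theorem 2 applies. The points evaluated in a late iteration $k$ have index $k+O(\log k)$ and lie within $C\|g_k\|$ of $x_*$. By (3.7) and (3.8), their R-order is at least $\tau_p(\nu)$.

Finally, put $\lambda=j\log\tau_j(\nu)$. Since $\tau_j(\nu)\to1$, equation (1.5) gives $\lambda e^\lambda=\nu j(1+o(1))$. Hence $\lambda=\log j-\log\log j+\log\nu+o(1)$. Apply this with $j=p$ and $j=p-1$. □

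Table 1 lists rounded values of the roots of (1.5).

**Table 1.** R-order per evaluation at rank $p$.

| $p$ | Attained, $\tau_p(1)$ | Limit for Lipschitz Hessians, $\tau_{p-1}(1)$ | Limit for $C^\infty$ functions, $\tau_{p-1}(2)$ |
|---|---|---|---|
| 2 | 1.466 | 1.618 | 2.000 |
| 3 | 1.380 | 1.466 | 1.696 |
| 5 | 1.285 | 1.325 | 1.451 |
| 10 | 1.184 | 1.197 | 1.256 |
| 100 | 1.034 | 1.035 | 1.040 |

## 5 Concluding Remarks

With a weighted secant model on a subspace, the adaptive radius of [6] supports fast convergence to nonisolated minimizers, whatever the constant in the error bound. For a Lipschitz Hessian of rank $p\le m$ at the limit, the order $\tau_p$ is attained with asymptotically one evaluation per iteration. The Q-quadratic rate stated in [6] is recovered with at most $p+1$ evaluations in each late iteration. For $p\ge2$, no deterministic first-order method can guarantee more than $\tau_{p-1}$ per evaluation.

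We have not determined where the optimal order lies in the interval $[\tau_p,\tau_{p-1}]$. The rates are asymptotic and assume exact arithmetic, the exponent $\nu$ is an input, and Theorem 3 does not cover randomized methods. No numerical experiments were performed.
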